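\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,microtype}
\usepackage[round,sort,comma]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MDE}{\mathrm{MDE}}
\newcommand{\MMD}{\widehat{\mathrm{MMD}}^2}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Optimal Swap-Restricted Permutations for Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
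\maketitle

\begin{abstract}
We ask how powerful an exact two-sample permutation test can be when its reference labelings differ from the observed one by few cross-swaps. Let $h=1/n_1+1/n_2$.
First, for every statistic, an average of order $h^{-1/2}$ swaps under the null suffices to keep every rejection of the exhaustive permutation test. We find the best leading constant. Uniform relabeling uses $h^{-1}$ swaps.
Second, for the difference of bounded means and the unbiased $\MMD$, we determine the minimax power at effect $\delta$ under any budget of $L$ swaps, up to an error $O(\sqrt h/\delta)$. At level $\alpha$ and power $1-\beta$, the minimum detectable effect is $\tanh(\lambda/(4L))+O(\sqrt h)$, where $\lambda=\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}$. An explicit scheme attains it.
Third, every fixed restricted permutation set has minimum detectable effect at least of order $L^{-1/2}$.
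Adaptive swaps therefore give a quadratic saving. They also give exact restricted tests with strictly higher local power than the classical test based on the same number of permutations.
\end{abstract}

\section{Introduction}

A permutation test compares a statistic with its values on relabeled data, and its level is guaranteed at every sample size. The exhaustive test, which uses all relabelings, is asymptotically efficient in standard problems \citep{hoeffding1952}. In practice one draws $M$ uniform relabelings and accepts some loss of power \citep{dwass1957}. Validity does not require uniform sampling. It is enough that the observed and reference labelings are exchangeable under the null \citep{besag1989,ramdas2023}.

Several papers use this freedom. \citet{koning2024} choose subgroups that outperform random samples of the same size. In a normal location model their oracle subgroups match a Monte Carlo $Z$-test. \citet{domingo2025} permute bins of observations and keep minimax separation rates. \citet{kim2026} study general data-independent permutation laws for the mean difference. They obtain optimal local power, with $M\to\infty$, when two dispersion measures vanish. Under Gaussian noise they show that this condition is necessary for the critical values to converge to the normal ones at every level. Their condition forces a reference labeling to lie about $n_1n_2/N=1/h$ swaps from the observed one, just as under uniform relabeling.

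Our starting point is \citet{ho2025}, who limits the reference labelings to cross-swaps between block representatives. The main theorem there (Theorem~4.3) bounds the variance of a one-swap increment by $O(h^2)$, for the mean difference and for $\MMD$. From this the paper infers higher power and a smaller minimum detectable effect (MDE) than under full relabeling. The inference compares two upper bounds on critical values, measured from different centers, and variance contraction alone cannot justify it. Theorem~\ref{thm:minimax} below shows that with any fixed number of swaps, the power against some fixed alternatives stays bounded away from one. We replace the variance comparison with matching upper and lower bounds on power itself.

\paragraph{Our perspective.}
We treat the number of swaps as a budget and optimize over all exchangeable schemes. The useful feature of the one-swap increments is the \emph{imbalance} between those that lower the statistic and those that raise it. At a labeling with observed effect $\delta$, the first kind outweighs the second by a factor of nearly
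\begin{equation}\label{eq:Gamma}
\Gamma(\delta):=\Big(\frac{1+\delta}{1-\delta}\Big)^2=e^{4\artanh\delta}
\end{equation}
or more. If swaps are drawn in proportion to their increments, each swap multiplies the odds of rejection by this factor. No exchangeable scheme does better in the worst case.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Full power from $h^{-1/2}$ swaps.}
For every statistic there is an exact scheme that rejects whenever the exhaustive test does, and whose expected swap count under the null is of order $h^{-1/2}$, with a sharp constant (Theorem~\ref{thm:full}). At level $0.05$ it needs only $M=19$. This yields a strict gain in local power over the classical $M$-permutation test (Corollary~\ref{cor:gain}), also in polynomial time (Theorem~\ref{thm:poly}).

\item \textbf{Minimax power under every budget.}
For the two statistics of \citet{ho2025}, our main theorem (Theorem~\ref{thm:minimax}) shows that the best worst-case power with $L$ swaps is
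\begin{equation}\label{eq:pi}
\pi_L(\delta):=\frac{\alpha\,\Gamma(\delta)^L}{1-\alpha+\alpha\,\Gamma(\delta)^L},
\end{equation}
up to an explicit finite-sample error. The optimal MDE has order $L^{-1}+\sqrt h$.

\item \textbf{Separation from fixed permutation sets.}
Every nonadaptive scheme has MDE at least of order $L^{-1/2}$ (Theorem~\ref{thm:nonadaptive}). This class contains the generalized tests of \citet{ramdas2023} and \citet{kim2026}, and the subgroup tests above.
\end{itemize}

Section~\ref{sec:setup} defines the schemes and proves validity. Section~\ref{sec:conc} treats general statistics. Section~\ref{sec:incr} establishes the increment imbalance, and Section~\ref{sec:power} derives power from it. Sections~\ref{sec:design} and~\ref{sec:num} cover implementation and numerical values, and Section~\ref{sec:concl} lists limitations.

\section{Setup and Swap-Restricted Construction}
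\label{sec:setup}

This section fixes notation, defines the class of tests over which we optimize, and gives the construction used in all our positive results.

\subsection{Framework and notation}

We observe independent samples $X_1,\dots,X_{n_1}\sim P$ and $Y_1,\dots,Y_{n_2}\sim Q$, with $n_1,n_2\ge2$, and test $H_0:P=Q$. Put $N=n_1+n_2$ and $h=1/n_1+1/n_2\le1$. Let $Z=(Z_1,\dots,Z_N)$ list the pooled sample in uniformly random order.

A \emph{labeling} is a vector $g\in\{0,1\}^N$ with $n_1$ ones. Its groups are $A(g)=\{i:g_i=1\}$ and the complement $B(g)$. Let $\Omega$ be the set of labelings and $\mu$ the uniform law on it. Under $H_0$, the observed labeling $g^0$ has law $\mu$ given $Z$. For $i\in A(g)$ and $j\in B(g)$, the \emph{cross-swap} $g^{ij}$ exchanges the two labels. The distance $d(g,g')=|A(g)\setminus A(g')|$ is the least number of cross-swaps leading from $g$ to $g'$, and these swaps can be taken disjoint.

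A statistic is written $T(g)$, with $Z$ suppressed. The \emph{exhaustive test} rejects on
\[
R:=\{g:p_{\rm full}(g)\le\alpha\},\qquad p_{\rm full}(g):=\mu\{g':T(g')\ge T(g)\}.
\]
We fix $M\ge1$ and $\alpha\in(0,1)$ such that $M_\alpha:=\alpha(M+1)$ is an integer. Throughout, $G$ is standard normal with density $\varphi$ and distribution function $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\subsection{Schemes and swap budgets}

\begin{definition}[Scheme and budget]
A \emph{scheme} is a randomized rule that produces $g^1,\dots,g^M\in\Omega$ from $(Z,g^0)$, such that for each value of $Z$ the list $(g^0,\dots,g^M)$ is exchangeable when $g^0\sim\mu$. It rejects when
\[
\widehat p:=\frac{1+\sum_{m=1}^M\ind\{T(g^m)\ge T(g^0)\}}{M+1}\le\alpha .
\]
Its \emph{swap count} is $K:=\max_m d(g^0,g^m)$. It has \emph{budget} $L$ if $K\le L$ always.
\end{definition}

Every scheme has level $\alpha$, by the usual argument. Let $I_m$ indicate that at most $M_\alpha$ entries of the list have $T\ge T(g^m)$, so that $I_0$ indicates rejection. Considering the lowest entry with $I_m=1$ gives
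\begin{equation}\label{eq:count}
\textstyle\sum_{m=0}^M I_m\le M_\alpha .
\end{equation}
Hence $\E I_0\le\alpha$ whenever the list is exchangeable.

A scheme is \emph{nonadaptive} if each $g^m$ is obtained in one of two ways:
\begin{enumerate}[label=(N\arabic*)]
\item by permuting $(X_1,\dots,X_{n_1},Y_1,\dots,Y_{n_2})$ with a permutation independent of the data;
\item by permuting the entries of $g^0$ with a permutation independent of $g^0$ given $Z$.
\end{enumerate}
Type (N1) covers the permutations $\sigma_m\circ\sigma_0^{-1}$ of \citet{ramdas2023}, on which the validity argument of \citet{ho2025} rests. Type (N2) covers permutation sets built from the pooled values without the labels, such as permutations between quantile blocks. Our schemes use the values and the labels together, so they need their own proof of exchangeability.

\subsection{Validity of pair schemes}

Fix $Z$. Let $c:\Omega\times\Omega\to[0,\infty)$ satisfy
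\begin{equation}\label{eq:load}
\alpha\sum_y c(g,y)+(1-\alpha)\sum_x c(x,g)\le1\qquad\text{for all }g\in\Omega .
\end{equation}
Given $g^0=g$, the \emph{pair scheme} selects an ordered pair of labelings, called top and bottom. It takes $g$ as top and $y$ as bottom with probability $\alpha c(g,y)$. It takes $x$ as top and $g$ as bottom with probability $(1-\alpha)c(x,g)$. It then forms $M_\alpha$ copies of the top and $M+1-M_\alpha$ copies of the bottom, removes one copy of $g$, and returns the rest in random order. With the remaining probability it returns the constant list $g^1=\dots=g^M=g$.

\begin{lemma}[Validity of pair schemes]\label{lem:pair}
This rule is a scheme. It rejects whenever $g^0$ is the top and the bottom has a strictly smaller value of $T$.
\end{lemma}

\begin{proof}
Draw a pair $(x,y)$ with probability $c(x,y)/|\Omega|$, form the $M+1$ copies, and shuffle all of them. The first entry is a copy of the top with probability $\alpha$. When $g^0\sim\mu$, this gives each pair and each role of $g^0$ the same probability as the rule does. The remaining mass is on constant lists. The law of the list is therefore exchangeable. In the stated case $\widehat p=M_\alpha/(M+1)=\alpha$.
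\end{proof}

\section{Concentration and Full Power for General Statistics}
\label{sec:conc}

To keep the rejections of the exhaustive test, we pair rejected labelings with nearby accepted ones. Concentration on $\Omega$ bounds the distance between partners.

\subsection{Gaussian comparison for the swap distance}

The next proof uses the martingale for sampling without replacement of \citet{serfling1974} and \citet{elyaniv2009}. We combine it with Lindeberg's replacement method to obtain the sharp constant.

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
Let $f:\Omega\to\mathbb R$ be $1$-Lipschitz for $d$ with $\E_\mu f=0$, and let $\psi:\Omega\to[0,1]$ have $\E_\mu\psi=\alpha$. Then
\[
\E_\mu[f\psi]\le\tfrac12\varphi(z_\alpha)\sqrt{5+1/h}+\tfrac19\log(5+1/h).
\]
\end{lemma}

\begin{proof}
Reveal the elements of $A(g)$ in random order, and let $\xi_1,\dots,\xi_{n_1}$ be the martingale differences of $f$. Compare two possible values $i,i'$ of the $j$th element, coupling the completions by the transposition of $i$ and $i'$. The two labelings differ by one swap with probability $n_2/(N-j)\le1$, and otherwise agree. So, given the past, $\xi_j$ lies in an interval of that length. It follows that $|\xi_j|\le1$ and that its conditional variance is at most $v_j:=n_2^2/(4(N-j)^2)\le1/4$. Put $u_j=1+\sum_{l>j}v_l$. Then
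\[
u_0\le1+\tfrac14\Big(1+n_2^2\int_{n_2}^Nx^{-2}\,dx\Big)=\tfrac14(5+1/h).
\]

Let $H(x,u)=\E(x+\sqrt u\,G)_+$. We have $H\ge x_+$, $H_{xx}=\varphi(x/\sqrt u)/\sqrt u\ge0$ and $|H_{xxx}|\le1/(4u)$. Also $H(x,u_{j-1})=\E H(x+\sqrt{v_j}\,G,u_j)$. Both $\xi_j$ and $\sqrt{v_j}\,G$ have third absolute moment at most $v_j$. Second-order Taylor expansion therefore gives, conditionally on the past,
\[
\E H(x+\xi_j,u_j)\le H(x,u_{j-1})+\frac{v_j}{12u_j}.
\]
Since $v_j/u_j\le\frac54v_j/u_{j-1}\le\frac54\log(u_{j-1}/u_j)$, iteration yields
$\E_\mu(f-t)_+\le H(-t,u_0)+\frac5{48}\log u_0$ for every $t$.
Finally, $f\psi\le t\psi+(f-t)_+$. The choice $t=z_\alpha\sqrt{u_0}$ gives $\alpha t+H(-t,u_0)=\varphi(z_\alpha)\sqrt{u_0}$, which proves the claim.
\end{proof}

\subsection{The number of swaps needed for full power}

Say that a scheme \emph{retains} the exhaustive test if it rejects with probability one at every $g^0\in R$. Such a scheme is at least as powerful as the exhaustive test against every alternative. We write $\E_0$ for expectation when $Z$ is fixed and $g^0\sim\mu$.

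\begin{theorem}[Full power from $h^{-1/2}$ swaps]\label{thm:full}
For every statistic there is a scheme that retains the exhaustive test and satisfies, for every $Z$,
\begin{equation}\label{eq:full}
\boxed{\quad
\E_0K\le\frac{\frac12\varphi(z_\alpha)\sqrt{5+1/h}+\frac19\log(5+1/h)}{\alpha(1-\alpha)}.
\quad}
\end{equation}
The leading constant is best possible. If $T$ is the mean difference and $Z$ consists of $\lfloor N/2\rfloor$ ones and $\lceil N/2\rceil$ zeros, then as $h\to0$ every scheme that retains the exhaustive test has
\[
\E_0K\ge\Big(\frac{\varphi(z_\alpha)}{2\alpha(1-\alpha)}-o(1)\Big)h^{-1/2}.
\]
\end{theorem}

\begin{proof}
Let $t_*$ be the largest value of $T$ outside $R$. Then $R=\{T>t_*\}$ and $\mu(R)\le\alpha<\mu\{T\ge t_*\}$. Let $\psi$ equal $1$ on $R$ and $0$ on $\{T<t_*\}$, and let it be constant on $\{T=t_*\}$ with $\E_\mu\psi=\alpha$. Let $\kappa$ be a coupling of the laws $\psi\mu/\alpha$ and $(1-\psi)\mu/(1-\alpha)$ that minimizes the expected distance.

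Take $c=|\Omega|\kappa$. The two terms in \eqref{eq:load} are $\psi(g)$ and $1-\psi(g)$. A labeling in $R$ is thus always the top, and its partner has $T\le t_*$. By Lemma~\ref{lem:pair}, the scheme retains the exhaustive test. By Kantorovich--Rubinstein duality,
\[
\E_0K=\E_\kappa d=\sup_f\E_\mu\Big[f\Big(\frac\psi\alpha-\frac{1-\psi}{1-\alpha}\Big)\Big]
=\sup_f\frac{\E_\mu[f\psi]}{\alpha(1-\alpha)},
\]
where $f$ ranges over centered $1$-Lipschitz functions. Lemma~\ref{lem:gauss} gives \eqref{eq:full}.

For the lower bound, let $S(g)=\sum_{i\in A(g)}Z_i$ and $f=S-\E_\mu S$. The function $f$ is $1$-Lipschitz, and $T$ is a positive multiple of it. By the hypergeometric central limit theorem, $2\sqrt h\,f$ converges in law to $G$, with bounded second moments. In particular $\mu(R)\to\alpha$.

By exchangeability, each entry $g^m\in R$ has $I_m=1$ almost surely. So by \eqref{eq:count} at most $M_\alpha$ entries lie in $R$. Their expected number tends to $M_\alpha$. Hence the event $\mathcal E$ that exactly $M_\alpha$ entries lie in $R$ has probability tending to one.

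On $\mathcal E$, let $\bar f_1$ and $\bar f_0$ be the means of $f$ over the entries inside and outside $R$. Then $K\ge f(g^0)-\bar f_0$ if $g^0\in R$, and $K\ge\bar f_1-f(g^0)$ otherwise. Given the unordered list, $g^0$ is a uniform entry of it. Therefore
\[
\E_0K\ge\E_0[(\bar f_1-\bar f_0)\ind_{\mathcal E}]
=\E_0\Big[f(g^0)\,\frac{\ind_R(g^0)-\alpha}{\alpha(1-\alpha)}\,\ind_{\mathcal E}\Big].
\]
By Cauchy--Schwarz, removing $\ind_{\mathcal E}$ changes this by $o(h^{-1/2})$. Uniform integrability gives $2\sqrt h\,\E_\mu[f\ind_R]\to\E[G\ind\{G>z_\alpha\}]=\varphi(z_\alpha)$.
\end{proof}

The bound \eqref{eq:full} is an average under the null. Against a distant alternative this scheme may use many more swaps. The next two sections treat a budget that must hold for all data.

\section{Increment Imbalance for Canonical Two-Sample Statistics}
\label{sec:incr}

For each of the two statistics we define a population effect, an empirical effect $r(g)$, and an approximation $\widehat r(g)$ to $r(g)$ that is a nondecreasing function of $T(g)$. In both cases
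\begin{equation}\label{eq:r}
r(g)\le1,\qquad |r(g)-r(g^{ij})|\le h,\qquad r(g)-\sqrt h\le\widehat r(g)\le r(g).
\end{equation}

\subsection{Difference in sample means}

Let the observations lie in $[0,1]$, and let $T(g)=\Delta(g):=\bar Z_{A(g)}-\bar Z_{B(g)}$. The \emph{effect} is $\E X_1-\E Y_1$, and we put $r=\widehat r=\Delta$. As in Lemma~4.1 of \citet{ho2025}, direct substitution gives
\begin{equation}\label{eq:mean}
T(g)-T(g^{ij})=h(Z_i-Z_j),
\end{equation}
and \eqref{eq:r} follows.

\subsection{Unbiased \texorpdfstring{$\MMD$}{MMD}}

Let $k$ be a bounded measurable positive semidefinite kernel, scaled so that
$\sup_{x,y}\|k(x,\cdot)-k(y,\cdot)\|=1$ in its reproducing kernel Hilbert space. Half the Gaussian kernel on $\mathbb R^p$ is an example. The \emph{effect} is $\mathrm{MMD}(P,Q)=\|\E k(X_1,\cdot)-\E k(Y_1,\cdot)\|$.

Write $k_i=k(Z_i,\cdot)$ and $\Delta_k(g)=\bar k_{A(g)}-\bar k_{B(g)}$. Expanding the norms shows that the unbiased estimator $T=\MMD$ is
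\begin{equation}\label{eq:mmd}
T(g)=\|\Delta_k(g)\|^2-\frac{V_{A(g)}}{n_1}-\frac{V_{B(g)}}{n_2},
\qquad
V_C:=\frac{\sum_{i,i'\in C}\|k_i-k_{i'}\|^2}{2|C|(|C|-1)}\in[0,\tfrac12].
\end{equation}
We put $r=\|\Delta_k\|$ and $\widehat r=\sqrt{T_+}$.

\begin{lemma}[One-swap expansion]\label{lem:mmd}
The relations \eqref{eq:r} hold, and
\[
\big|T(g)-T(g^{ij})-2h\langle\Delta_k(g),k_i-k_j\rangle\big|\le2h^2 .
\]
\end{lemma}

\begin{proof}
The vector $\Delta_k(g)$ is an average of differences $k_i-k_j$, each of norm at most one. Also $\Delta_k(g^{ij})=\Delta_k(g)-h(k_i-k_j)$ and $r^2-h/2\le T\le r^2$. These facts give \eqref{eq:r}. The swap lowers the squared norm in \eqref{eq:mmd} by $2h\langle\Delta_k(g),k_i-k_j\rangle-h^2\|k_i-k_j\|^2$. Replacing one element of $C$ changes $V_C$ by at most $1/|C|$. So the other two terms change by at most $n_1^{-2}+n_2^{-2}\le h^2$ in total.
\end{proof}

Since $\E_\mu T=0$, we have $\E_\mu r^2\le h/2$. At a uniform labeling, the mean squared increment is therefore at most $\E_\mu(2hr+2h^2)^2\le12h^3$. Under the null this sharpens the $O(h^2)$ bound of \citet{ho2025}.

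\subsection{Summary: increment imbalance}

Define the average downward and upward increments
\[
D(g):=\frac1{n_1n_2}\sum_{i,j}\big(T(g)-T(g^{ij})\big)_+,\qquad
U(g):=\frac1{n_1n_2}\sum_{i,j}\big(T(g^{ij})-T(g)\big)_+,
\]
where the sums run over $A(g)\times B(g)$.

\begin{theorem}[Increment imbalance]\label{thm:imbalance}
Let $T\in\{\Delta,\MMD\}$ and suppose that $r(g)>4\sqrt h$. Then $D(g)>0$, and every $g'$ with $d(g,g')=1$ satisfies
\[
\boxed{\quad D(g)\ge\Gamma\big(r(g)-4\sqrt h\big)\,U(g').\quad}
\]
\end{theorem}

\begin{proof}
Write $r=r(g)$. For $\Delta$, put $f_i=Z_i$ and $b=h$. For $\MMD$, put $b=2hr$ and $f_i=\langle\Delta_k(g),k_i\rangle/r$, shifted by a common constant so that all $f_i\in[0,1]$. In both cases $\bar f_{A(g)}-\bar f_{B(g)}=r$.

By \eqref{eq:mean} or Lemma~\ref{lem:mmd}, the swap $(i,j)$ applied at $g$ lowers $T/b$ by $f_i-f_j$, up to an error $h/r$. The same holds for swaps applied at $g'$, with error $2h/r$, because $\|\Delta_k(g')-\Delta_k(g)\|\le h$.

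Let $u$ be the average of $(f_j-f_i)_+$ over $A(g)\times B(g)$. The average of $(f_i-f_j)_+$ is then $u+r$. At most a fraction $h$ of the pairs in $A(g')\times B(g')$ lie outside $A(g)\times B(g)$, so the average of $(f_j-f_i)_+$ at $g'$ is at most $u+h\le u+h/r$. Hence
\[
D(g)\ge b\,(u+r-h/r)>0,\qquad U(g')\le b\,(u+3h/r).
\]
Since $(f_j-f_i)_+\le f_j(1-f_i)$, we have $u\le\bar f_{B(g)}(1-\bar f_{A(g)})\le(1-r)^2/4$. The ratio of the two bounds is thus at least
\[
1+\frac{4(r-4h/r)}{(1-r)^2+12h/r}.
\]
Put $\eta=4\sqrt h<r$ and $s=r-\eta$. Then $r-4h/r\ge s$, and
\[
r\big[(1-s)^2-(1-r)^2\big]=r\eta^2+2\eta r(1-r)\ge\eta^2\ge12h .
\]
So the ratio is at least $1+4s/(1-s)^2=\Gamma(s)$.
\end{proof}

\section{From Imbalance to Minimax Power}
\label{sec:power}

We now turn Theorem~\ref{thm:imbalance} into a scheme, prove that the scheme is minimax, and compare adaptive swaps with fixed sets and with full relabeling.

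\subsection{The descent scheme}

Given an integer budget $L\ge1$, put
\[
\ell=\min\{L,\lceil h^{-1/2}\rceil\},\qquad s(g)=\widehat r(g)-5\sqrt h,\qquad
a(g)=\begin{cases}\pi_\ell(s(g))&\text{if }s(g)>0,\\0&\text{otherwise.}\end{cases}
\]
A \emph{descent} is a path $\gamma=(\gamma_0,\dots,\gamma_\ell)$ of labelings, joined by cross-swaps, along which $T$ strictly decreases. With $w_t=(T(\gamma_{t-1})-T(\gamma_t))/(n_1n_2)$, define
\[
q_\downarrow(\gamma)=\prod_{t=1}^\ell\frac{w_t}{D(\gamma_{t-1})},\qquad
q_\uparrow(\gamma)=\prod_{t=1}^\ell\frac{w_t}{U(\gamma_t)}.
\]
These are the probabilities of following $\gamma$ down from $\gamma_0$ and up from $\gamma_\ell$, when each swap is drawn in proportion to its increment. Set
\begin{equation}\label{eq:cpath}
c(\gamma)=\min\Big\{\frac{a(\gamma_0)\,q_\downarrow(\gamma)}{\alpha},\
\frac{(1-a(\gamma_\ell))\,q_\uparrow(\gamma)}{1-\alpha}\Big\},
\end{equation}
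and let $c(x,y)$ be the sum of $c(\gamma)$ over descents from $x$ to $y$. The \emph{descent scheme} is the resulting pair scheme. The minimum in \eqref{eq:cpath} adapts the acceptance rule of \citet{hastings1970}, and the weighted swaps are similar in spirit to the informed proposals of \citet{zanella2020}.

\begin{lemma}[Rejection probability]\label{lem:descent}
For $T\in\{\Delta,\MMD\}$, the descent scheme is a scheme with budget $L$. Given the data, it rejects with probability at least $a(g^0)$.
\end{lemma}

\begin{proof}
The $q_\downarrow$-probabilities of descents starting at $g$ sum to at most one. So do the $q_\uparrow$-probabilities of descents ending at $g$. The two terms in \eqref{eq:load} are therefore at most $a(g)$ and $1-a(g)$. The endpoints of a descent are within distance $\ell\le L$.

Suppose $s:=s(g^0)>0$. By \eqref{eq:r}, every labeling within $\ell-1$ swaps of $g^0$ has $r\ge\widehat r(g^0)-\sqrt h=s+4\sqrt h$. Theorem~\ref{thm:imbalance} shows that $D>0$ at these labelings, so the $q_\downarrow$-probabilities of descents from $g^0$ sum to exactly one. For each such descent it also gives
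\[
\frac{q_\uparrow(\gamma)}{q_\downarrow(\gamma)}=\prod_{t=1}^\ell\frac{D(\gamma_{t-1})}{U(\gamma_t)}
\ge\Gamma(s)^\ell=\frac{1-\alpha}{\alpha}\cdot\frac{a(g^0)}{1-a(g^0)} .
\]
As $a$ is a nondecreasing function of $T$, we have $a(\gamma_\ell)\le a(g^0)$. The first term in \eqref{eq:cpath} is thus the minimum. Hence $g^0$ is the top with probability $a(g^0)$, and Lemma~\ref{lem:pair} applies.
\end{proof}

\subsection{Minimax power and minimum detectable effect}

For $\delta\in(0,1)$ define
\[
\Pi(L,\delta):=\sup_{\text{schemes with budget }L}\ \ \inf_{(P,Q)\text{ with effect}\,\ge\,\delta}\ \Prob\{\widehat p\le\alpha\}.
\]

\begin{theorem}[Minimax power with $L$ swaps]\label{thm:minimax}
Let $T\in\{\Delta,\MMD\}$. For all $n_1,n_2\ge2$, $L\ge1$ and $\delta\in(0,1)$,
\[
\boxed{\quad \pi_L(\delta)-\frac{14\sqrt h}{\alpha\,\delta}\ \le\ \Pi(L,\delta)\ \le\ \pi_L(\delta).\quad}
\]
The descent scheme achieves the lower bound for all $\delta$ at once. The upper bound remains true if $\widehat p$ is computed from any other statistic.
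\end{theorem}

\begin{proof}
\emph{Lower bound.} For $x=\tanh u\in(0,1)$ we have $1-\pi_\ell(x)\le e^{-4\ell u}/\alpha$. Therefore
\[
x\,\pi_\ell'(x)=2\ell\sinh(2u)\,\pi_\ell(x)(1-\pi_\ell(x))\le\frac{2\sinh(2\ell u)\,e^{-4\ell u}}{\alpha}\le\frac1\alpha .
\]
It follows that
\begin{equation}\label{eq:alower}
a(g)\ge\pi_\ell(\delta)-\frac{2}{\alpha\delta}\big(\delta-s(g)\big)_+ .
\end{equation}
For $s(g)\ge\delta/2$ this comes from monotonicity and the derivative bound. For $s(g)<\delta/2$ the right side is negative.

For $\Delta$, let $f(x)=x$. For $\MMD$, let $f$ be the unit vector in the direction $\E k(X_1,\cdot)-\E k(Y_1,\cdot)$. In both cases the values of $f$ lie in an interval of length one. The difference $W$ of the two sample means of $f$ satisfies $W\le r(g^0)$, $\E W\ge\delta$ and $\Var(W)\le h/4$. By \eqref{eq:r}, $s(g^0)\ge W-6\sqrt h$, and so $\E(\delta-s(g^0))_+\le\frac{13}2\sqrt h$.

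By Lemma~\ref{lem:descent} and \eqref{eq:alower}, the power is at least $\pi_\ell(\delta)-13\sqrt h/(\alpha\delta)$. This suffices if $\ell=L$. Otherwise $\ell\ge h^{-1/2}$, and
\[
\pi_L(\delta)-\pi_\ell(\delta)\le e^{-4\ell\delta}/\alpha\le\sqrt h/(\alpha\delta).
\]

\emph{Upper bound.} Let $P$ and $Q$ be supported on two points, named $0$ and $1$, with
\begin{equation}\label{eq:twopoint}
P\{1\}=\tfrac{1+\delta}2,\qquad Q\{1\}=\tfrac{1-\delta}2 .
\end{equation}
Let $S(g)$ count the ones in group $A(g)$. Given $Z$, the labeling $g^0$ has density $\Lambda\propto\Gamma(\delta)^{S}$ with respect to $\mu$.

When $g^0\sim\mu$, exchangeability puts every two entries of the list within distance $L$. Their values of $\Lambda$ then differ by a factor of at most $\Gamma(\delta)^L$. With \eqref{eq:count}, this gives
\[
\sum_m\Lambda(g^m)I_m\le\frac{\alpha}{1-\alpha}\,\Gamma(\delta)^L\sum_m\Lambda(g^m)(1-I_m).
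\]
Apply $\E_0$ and divide by $M+1$. By exchangeability, the two sums become the conditional probabilities of rejection and acceptance under \eqref{eq:twopoint}. So the power is at most $\pi_L(\delta)$.

For $\Delta$, the pair \eqref{eq:twopoint} has effect $\delta$. For $\MMD$, choose two points at kernel distance $\varrho\in(\delta,1]$ and use $\delta/\varrho$ in place of $\delta$ in \eqref{eq:twopoint}. The effect is then $\delta$, and $\varrho$ can be taken arbitrarily close to one.
\end{proof}

The odds argument in the upper bound is of the kind used in sensitivity analysis \citep{rosenbaum2002}. Neither bound depends on $M$, and their difference vanishes, uniformly in $L$, whenever $\delta/\sqrt h\to\infty$.

For $\beta\in(0,1-\alpha)$, let $\MDE(L)=\inf\{\delta:\Pi(L,\delta)\ge1-\beta\}$, with $\inf\emptyset=1$.

\begin{corollary}[Optimal MDE]\label{cor:mde}
Let $\lambda=\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}$. There is a constant $C$, depending only on $\alpha$ and $\beta$, such that
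\[
\max\Big\{\tanh\frac{\lambda}{4L},\ \frac{1-\alpha-\beta}{2}\sqrt h\Big\}\ \le\ \MDE(L)\ \le\ \tanh\frac{\lambda}{4L}+C\sqrt h .
\]
\end{corollary}

\begin{proof}
The number $\delta_L=\tanh(\lambda/(4L))$ solves $\pi_L(\delta_L)=1-\beta$, which gives the first lower bound.

For the second, take $\delta<1/2$. Compare \eqref{eq:twopoint} with the null whose common success probability is $\bar p=(n_1P\{1\}+n_2Q\{1\})/N\in[\frac14,\frac34]$. The Kullback--Leibler divergence is at most $\delta^2/(h\bar p(1-\bar p))\le8\delta^2/h$. By Pinsker's inequality, the power is at most $\alpha+2\delta/\sqrt h$. For $\MMD$, let $\varrho\to1$ as above.

For the upper bound, put $\delta=\delta_L+C\sqrt h$ and $x=CL\sqrt h$. We may assume $\delta<1$. The log odds of $\pi_L(\delta)$ exceed those of $1-\beta$ by at least $4x$. So $\pi_L(\delta)\ge1-\beta+c_\beta\min\{x,1\}$ for some $c_\beta>0$ depending only on $\beta$. Concavity gives $\delta_L\ge\tau/L$ with $\tau=\tanh(\lambda/4)$, and hence $\sqrt h/\delta\le\min\{x,1\}/(C\tau)$. Now apply Theorem~\ref{thm:minimax} with $C=14/(\alpha\tau c_\beta)$.
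\end{proof}

\subsection{Improvement over fixed permutation sets}

\begin{theorem}[Limit of nonadaptive schemes]\label{thm:nonadaptive}
For either notion of effect and any statistic, a nonadaptive scheme with budget $L$ has worst-case power at most
$\alpha+2\sqrt L\,\artanh\delta$ over effects of at least $\delta$. Its MDE is therefore at least
\[
\tanh\frac{1-\alpha-\beta}{2\sqrt L}.
\]
\end{theorem}

\begin{proof}
Work under \eqref{eq:twopoint} and write $\Gamma=\Gamma(\delta)$. The passage to $\MMD$ is as before. We first show that
\begin{equation}\label{eq:drift}
\E[S(g^0)-S(g^m)]\le2\delta L .
\end{equation}
Under (N1), at most $L$ of the $X$'s are exchanged with as many $Y$'s, all chosen independently of the data. The expectation is then at most $\delta L$.

Under (N2), write $g^m_i=g^0_{\sigma(i)}$ and condition on $(Z,\sigma)$. For indices with $Z_i=1$ and $Z_j=0$, the probability $\theta=\Prob\{g^0_i\ne g^0_j\}$ does not depend on the pair. The labels $(1,0)$ are $\Gamma$ times as likely as $(0,1)$, so
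\[
\E[g^0_i-g^0_j]=\theta\,\frac{\Gamma-1}{\Gamma+1}\le2\delta\theta .
\]
If $Z_i=Z_j$, this expectation is zero. Let $J$ count the indices with $Z_i=1$ and $Z_{\sigma(i)}=0$. The conditional expectation in \eqref{eq:drift} is at most $2\delta J\theta$. Exactly $2J$ indices have $Z_i\ne Z_{\sigma(i)}$, so $2J\theta\le\E\|g^0-g^m\|_1\le2L$. This proves \eqref{eq:drift}.

Let $\Prob_m$ be the law under which $Z$ has its distribution from \eqref{eq:twopoint} and, given $Z$, the list has density $\Lambda(g^m)$ with respect to its null law. The true law is the one with $m=0$, which we denote by $\Prob$. Under the average $\bar\Prob$ of the $M+1$ laws the list is exchangeable, so the test rejects with probability at most $\alpha$. By convexity and \eqref{eq:drift},
\[
\KL(\Prob\,\|\,\bar\Prob)\le\max_m\KL(\Prob\,\|\,\Prob_m)
=\log\Gamma\cdot\max_m\E[S(g^0)-S(g^m)]\le8L\artanh^2\delta .
\]
Pinsker's inequality completes the proof.
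\end{proof}

To reach the MDE of order $\sqrt h$ enjoyed by unrestricted tests, a nonadaptive scheme thus needs order $h^{-1}$ swaps. The descent scheme needs order $h^{-1/2}$.

\subsection{Power gain over full relabeling with the same \texorpdfstring{$M$}{M}}

Consider alternatives that are contiguous to a sequence of nulls as $h\to0$. Call them \emph{regular with shift $t>0$} if, after a standardization depending only on $Z$, the observed statistic converges in law to $G+t$ and its permutation distribution converges in probability to the law of $G$. For the mean difference with $n_1=n_2$, the ordinary and permutation central limit theorems \citep[see][]{hoeffding1952} give two examples. One is $P=\mathcal N(t\sqrt h,1)$ with $Q=\mathcal N(0,1)$. The other is \eqref{eq:twopoint} with $\delta=t\sqrt h/2$.

\begin{corollary}[Strict power gain and its threshold]\label{cor:gain}
Fix $M$ and $\alpha$, and let $h\to0$.
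\begin{enumerate}[label=(\alph*)]
\item If $L\sqrt h\to\infty$, then every statistic has a scheme with budget $L$ whose power is at least that of the exhaustive test, minus $o(1)$, against all contiguous alternatives.
\item Against regular alternatives, this scheme has power at least $\Phi(t-z_\alpha)-o(1)$. The limiting power of the test with $M$ independent uniform permutations is strictly less than $\Phi(t-z_\alpha)$.
\item If $L\sqrt h$ stays bounded and $n_1=n_2$, the conclusion of (a) fails for the mean difference.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) In the scheme of Theorem~\ref{thm:full}, return the constant list whenever $K>L$. This sets some values of $c$ to zero, so \eqref{eq:load} still holds. By \eqref{eq:full} and Markov's inequality, the probability of $K>L$ tends to zero under the null. By contiguity it does so under the alternatives.

(b) The exhaustive test has limiting power $\Phi(t-z_\alpha)$. The classical test has limiting power $\E\chi(G+t)$, where $\chi(x)=\Prob\{\mathrm{Bin}(M,1-\Phi(x))<M_\alpha\}$. Since $\E\chi(G)=\alpha$ and $0<\chi<1$, the uniqueness part of the Neyman--Pearson lemma gives $\E\chi(G+t)<\Phi(t-z_\alpha)$.

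(c) Under \eqref{eq:twopoint} with $\delta=t\sqrt h/2$, the power is at most $\pi_L(\delta)$. In the limit, the log odds of this bound grow at most linearly in $t$. Those of $\Phi(t-z_\alpha)$ grow quadratically. Take $t$ large.
\end{proof}

\section{Design and Implementation of Adaptive Swaps}
\label{sec:design}

Neither construction requires enumerating $\Omega$, provided we accept a small loss in the case of Theorem~\ref{thm:full}.

\subsection{Running the descent scheme}

With probability $a(g^0)$, draw a path down from $g^0$ using $q_\downarrow$. Otherwise draw a path up from $g^0$ using $q_\uparrow$. Accept the path with probability $c(\gamma)$ divided by the corresponding term of \eqref{eq:cpath}. If the path cannot be completed or is not accepted, return the constant list. All increments at a labeling can be computed in $O(N^2)$ operations, using row sums of the kernel matrix for $\MMD$. The total cost is $O(\ell N^2)$.

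\subsection{A polynomial-time scheme for general statistics}

We replace the optimal coupling in Theorem~\ref{thm:full} by the sequential coupling of \citet{marton1986}. To sample it with exact marginals we use the batch matching of \citet{beigi2025}.

\begin{theorem}[Polynomial cost]\label{thm:poly}
For every statistic and every $\eta\in(0,\alpha)$, there is a scheme that rejects with probability at least $1-\eta$ whenever $p_{\rm full}(g^0)\le\alpha-\eta$, and has $\E_0K=O(h^{-1/2})$. Under the null it evaluates $T$ an expected $O(N^3+\eta^{-2}\log(4/\eta))$ times. The constants depend only on $\alpha$.
\end{theorem}

\begin{proof}
\emph{Threshold.} Let $J$ be a sufficiently large constant multiple of $\eta^{-2}\log(4/\eta)$. Estimate $p_{\rm full}$ from $J$ independent uniform labelings, and let $R'$ be the set where the estimate is at most $\alpha-2\eta/3$. This is an upper level set of $T$, and $\theta:=\mu(R')<1$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-\eta/2$ the estimate is uniformly within $\eta/3$, and then
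\begin{equation}\label{eq:pilot}
\{p_{\rm full}\le\alpha-\eta\}\subseteq R',\qquad\theta\le\alpha-\eta/3 .
\end{equation}
Condition on $R'$. Below we construct a coupling $\kappa$ of $\mu(\cdot\mid R')$ and $\mu(\cdot\mid\Omega\setminus R')$.

\emph{Roles.} Draw $J$ further uniform labelings. Let $\widehat\theta$ be the fraction of these, together with $g^0$, that lie in $R'$. Put $\omega=\min\{\widehat\theta/\alpha,(1-\widehat\theta)/(1-\alpha)\}$. If $g^0\in R'$, make it the top with probability $\alpha\omega/\widehat\theta$. Otherwise make it the bottom with probability $(1-\alpha)\omega/(1-\widehat\theta)$. If it receives a role, draw its partner from $\kappa$ given $g^0$. If not, which is always the case when $\theta=0$, return the constant list.

When $g^0\sim\mu$ we have $\Prob\{g^0\in R'\mid\widehat\theta\}=\widehat\theta$. The two roles therefore have probabilities $\alpha\bar\omega$ and $(1-\alpha)\bar\omega$, where
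\begin{equation}\label{eq:omega}
\bar\omega:=\E_0\omega\le\min\Big\{1,\frac\theta\alpha,\frac{1-\theta}{1-\alpha}\Big\}.
\end{equation}
Given its role, $g^0$ is uniform on $R'$ or on the complement. So this is the pair scheme with $c=|\Omega|\bar\omega\kappa$. Under \eqref{eq:pilot}, Hoeffding's inequality gives $\widehat\theta\le\alpha$ with probability at least $1-\eta/2$. In that case any $g^0\in R'$ is the top, and the test rejects.

\emph{Encoding.} Let $n=\min\{n_1,n_2\}\le2/h$. We encode the smaller group by Floyd's algorithm \citep{bentley1987}. Start from $F_0=\emptyset$. For $t=1,\dots,n$, take a digit $x_t\in\{1,\dots,N-n+t\}$. Form $F_t$ by adding $x_t$ to $F_{t-1}$ if it is absent, and by adding $N-n+t$ otherwise.

Each possible $F_t$ has exactly one predecessor $(F_{t-1},x_t)$ for each $x_t\in F_t$. Thus independent uniform digits give a uniform labeling, and uniform digits for a given labeling can be drawn backwards. If two sets differ by at most one swap, they still do after processing the same digit. So changing one digit changes the labeling by at most one swap.

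\emph{Coupling.} Let $\nu_1$ and $\nu_0$ be the laws of the digits conditioned on $R'$ and on its complement. Given prefixes $x_{<t}$ and $y_{<t}$, draw $N^2$ independent next digits from each of $\nu_1(\cdot\mid x_{<t})$ and $\nu_0(\cdot\mid y_{<t})$. Match the two batches so that as many pairs as possible agree, and let $(x_t,y_t)$ be a uniformly chosen matched pair. Both marginals are exact, and decoding gives $\kappa$. To sample one sequence given the other, insert the known digit at a uniform position in its batch and take its match.

The probability that $x_t\ne y_t$ is the expected total variation distance between the two empirical laws. Each is within $1/(2\sqrt N)$ of its conditional law in expectation. The divergences of $\nu_1$ and $\nu_0$ from the uniform law are $\log\frac1\theta$ and $\log\frac1{1-\theta}$. Comparing each conditional law with the uniform one, and using Pinsker's inequality, the chain rule and Cauchy--Schwarz, we obtain
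\[
\E_\kappa d\le\sqrt{\tfrac n2\log\tfrac1\theta}+\sqrt{\tfrac n2\log\tfrac1{1-\theta}}+\sqrt n .
\]
By \eqref{eq:omega}, $\E_0K=\bar\omega\,\E_\kappa d=O(\sqrt n)$.

Finally, a draw from $\nu_1(\cdot\mid x_{<t})$ is made by completing the prefix uniformly until the labeling lies in $R'$. This takes $1/\Prob\{R'\mid x_{<t}\}$ trials on average, and the mean of this quantity under $\nu_1$ is at most $1/\theta$. The same holds for $\nu_0$ with $1/(1-\theta)$. The coupling thus uses at most $\bar\omega\,nN^2(\frac1\theta+\frac1{1-\theta})=O(N^3)$ evaluations in expectation.
\end{proof}

Take $\eta=\alpha/N$ and truncate at $L$ as in Corollary~\ref{cor:gain}(a). Under regular alternatives $p_{\rm full}(g^0)$ has a continuous limit law, so this scheme also achieves the gain in Corollary~\ref{cor:gain}(b).

\section{Numerical Illustration}
\label{sec:num}

The following values come from the formulas above, not from simulation. Take $\alpha=0.05$ and $\beta=0.2$. For a fixed budget, Corollary~\ref{cor:mde} gives these limits as $h\to0$:

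\begin{center}
\begin{tabular}{lcccccc}
\toprule
Budget $L$ & 1 & 2 & 5 & 10 & 20 & 50\\
\midrule
Limiting MDE & 0.794 & 0.494 & 0.213 & 0.108 & 0.054 & 0.022\\
\bottomrule
\end{tabular}
\end{center}

For $n_1=n_2=n$, the leading term of \eqref{eq:full} is about $0.77\sqrt n$ swaps, against $n/2$ for a uniform relabeling. With $M=19$, at the shift where the scheme of Corollary~\ref{cor:gain} has limiting power $0.80$, the classical test has limiting power of about $0.72$.

\section{Conclusion}
\label{sec:concl}

For the mean difference and the unbiased MMD, each well-chosen swap multiplies the worst-case odds of rejection by $\Gamma(\delta)$, up to the stated error, and this factor is optimal. Adaptive schemes detect effects of order $L^{-1}+\sqrt h$, while fixed permutation sets cannot go below order $L^{-1/2}$. For general statistics, a budget of larger order than $h^{-1/2}$ recovers the local power of the exhaustive test.

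The results have limits. They concern the number of swaps and do not claim a saving in running time. The strict gain is over the Monte Carlo test with the same $M$, not over the exhaustive test. Pair schemes are randomized and tuned to one level $\alpha$, and the constants in our error terms are not optimized. The impossibility results apply to exchangeable lists, so they do not address guarantees obtained without joint exchangeability \citep{barber2026}.

When $\delta$ is of order $\sqrt h$ and $L$ is of order $h^{-1/2}$, we determine the MDE only up to a constant factor. The exact power curve in this window remains open.

\end{document}
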